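# Function Approximation by Random Neural Networks with Bounded Output Potential: The Number of Layers Needed for $s$ Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how the number of layers of a feedforward bipolar or clamped random neural network must grow with the number $s$ of its inputs. The number of neurons and the weights are unrestricted, but the mean potential of the output neurons is at most $K$. For $4\le K\le 2^s$ and $2^{-s}\le\epsilon\le10^{-6}$, we show that $\log_2(s/\epsilon)+O(1)$ hidden layers are necessary and sufficient to approximate within $\epsilon$ every function $[0,1]^s\to[-1,1]$ which is 1-Lipschitz in the maximum norm. For fixed small $\epsilon$, the number of layers becomes independent of $s$ only when $K$ reaches $(\Theta(1)/\epsilon)^{s/4}$. For each individual function on $[1/2,1]^s$, we characterize the number of layers by min-max formulas, up to a factor 3, a term $O(\log(K/\epsilon))$ and a constant factor in the error. For fixed $K$ and small $\epsilon$, the maximum of $s$ inputs needs $\log_2\log_2 s+O(1)$ layers and their median needs $\Theta(\sqrt{\log s})$.

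## 1 Introduction

Gelenbe's random neural network (GNN) [1, 2] is a model in which neurons exchange excitatory and inhibitory spikes at random times. It has been applied to image processing, optimization, routing and deep learning [6]. Its weights are non-negative rates, and in steady state inhibition acts by division. Its approximation theory therefore differs from that of sigmoidal networks.

Gelenbe, Mao and Li [4] proved universal approximation for two extensions of the model, the bipolar GNN (BGNN) and the clamped GNN (CGNN). In [5] they asked how the structure of the approximator can be limited in terms of the number of inputs, and showed that $s$ hidden layers suffice for $s$ variables. They gave no lower bound.

If nothing else is limited, this question degenerates. One neuron can produce a multiple of $1/(1+w\cdot x)$ with $w\ge0$, and divided differences in $w$ approximate every monomial. By this standard argument [7], a BGNN with one hidden layer is universal. But that construction, like those of [4, 5], obtains the output as a small difference between mean potentials whose size is not controlled. In a spiking network this is a real cost: a potential with mean $K$ is geometrically distributed, and its standard deviation exceeds $K$.

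In this paper we bound the mean output potential by $K$, leave all other parameters free, and determine the number of layers. For fixed $K\ge4$ and a fixed, sufficiently small error, we obtain the following picture as $s\to\infty$.

| Function on $[0,1]^s$ | Hidden layers, necessary and sufficient |
|---|---|
| Maximum of the inputs | $\log_2\log_2 s+O(1)$ |
| Median of the inputs ($s$ odd) | $\Theta(\sqrt{\log s})$ |
| Hardest 1-Lipschitz function (maximum norm) | $\log_2 s+O(1)$ |

No number of additional neurons can replace these layers, and the last line remains true for potentials as large as $2^s$.

We know of no earlier lower bound for the GNN which grows with $s$. For other models, depth separations such as [8, 9], and the results on rational networks in [10, 11], concern the number of neurons or parameters. Width-independent bounds such as [12] concern exact representation. The closest work is that of Zhang, Jiang, He and Wang [13], who use Boolean functions and order statistics to prove limitations of networks with norm-constrained weights. Here the weights obey only the rules of the model.

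Several of our tools are borrowed. Estimating Rademacher averages layer by layer comes from [14, 15], where bounds on the weights are assumed. Soft maxima are used for approximation without subtraction in [16]. Squared kernels are classical in multivariate Jackson theorems [17], and computing with the acceptance probabilities of random formulas is familiar from [18].

Section 2 describes the models. Section 3 gives the technical premises, followed by matching bounds for Lipschitz functions. Section 4 treats individual functions, and Section 5 contains our conclusions.

## 2 The GNN and its Output Potential

Neuron $i$ of a GNN has a non-negative integer potential, and fires at rate $r(i)>0$ while that potential is positive. Its spikes go to neuron $j$ as excitation at rate $\omega^+(i,j)\ge0$ and as inhibition at rate $\omega^-(i,j)\ge0$, where

$$\sum_j\big[\omega^+(i,j)+\omega^-(i,j)\big]\le r(i). \tag{1}$$

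External excitation and inhibition arrive in Poisson streams of rates $\Lambda(i)$ and $\lambda(i)$. Define

$$q_i=\frac{\Lambda(i)+\sum_jq_j\,\omega^+(j,i)}{r(i)+\lambda(i)+\sum_jq_j\,\omega^-(j,i)}. \tag{2}$$

If all $q_i<1$, the stationary potentials are independent and geometric, with means $A_i=q_i/(1-q_i)$ [1].

As in [5], we consider feedforward networks with input $x\in[0,1]^s$:

- Layer 0 contains $s$ input neurons. The $i$-th receives only external excitation, of rate $x_i$, so that its $q$ is a multiple of $x_i$.
- Layers $1,\dots,L$ are hidden, and layer $L+1$ contains the output neurons. A neuron may receive spikes from any earlier layer.
- Every hidden or output neuron has $q<1$ throughout $[0,1]^s$.

### 2.1 The BGNN and CGNN Models

The BGNN [3] also contains negative neurons, for which the two kinds of spikes exchange roles. For these too, $q_i$ is a quotient of non-negative affine combinations of earlier $q_j$, with denominator at least $r(i)$. The output of either extension has the form

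$$y(x)=c+A_+(x)-A_-(x),\qquad A_\pm=\frac{q_\pm}{1-q_\pm}. \tag{3}$$

The BGNN has one positive and one negative output neuron, and $c=0$. The CGNN has no negative neurons, so that $A_-=0$, and $c$ is its clamping constant. The network has *potential at most $K$* if $A_\pm\le K$ on $[0,1]^s$.

Let $L(f,\epsilon,K)$ be the least number of hidden layers of a network with potential at most $K$ and $|y-f|\le\epsilon$ on $[0,1]^s$. Our lower bounds hold for all outputs (3), and our constructions work in both models. Every statement therefore applies to either model.

Write $\|\cdot\|$ for the maximum norm, and let $\mathrm{Lip}_s$ be the set of $f:[0,1]^s\to[-1,1]$ with $|f(x)-f(x')|\le\|x-x'\|$. We put

$$L(s,\epsilon,K)=\sup_{f\in\mathrm{Lip}_s}L(f,\epsilon,K),\qquad m=(K^2/\epsilon)^{2/s}. \tag{4}$$

Throughout, $K\ge4$, $0<\epsilon\le1$, and $\log=\log_2$. The letter $C$ denotes an absolute constant which may change from line to line.

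## 3 Approximation of Lipschitz Functions of $s$ Variables

### 3.1 Technical Premises

We need four lemmas, whose proofs are in the Appendix.

Let $\mathcal P_0$ consist of the functions $a_0+\sum_ia_ix_i$ with $a_0>0$ and $a_i\ge0$. Let $\mathcal P_l$ consist of the non-empty finite sums of quotients $g/h$ with $g,h\in\mathcal P_{l-1}$. Let $\mathcal C_l$ be the uniform closure of $\mathcal P_l$ on $[0,1]^s$.

The $\mathcal C_l$ are increasing closed convex cones, so they are also closed under norm-convergent integrals with non-negative weights. Moreover,

$$g,h\in\mathcal C_l,\quad h>0\quad\Longrightarrow\quad g/h\in\mathcal C_{l+1}. \tag{5}$$

**Lemma 1.** *(a) Every neuron in layer $l$ has $q\in\mathcal C_l$.*

*(b) If $g\in\mathcal C_L$ and $g<1$, then $g$ is a uniform limit of the functions $q_+$ of GNNs with $L$ hidden layers and no negative neurons.*

Our constructions use the variables $z_i=\ln(1+x_i)\in[0,\ln2]$. In the next three lemmas $\sigma=2^l$, with $l\ge0$ an integer.

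**Lemma 2.** *(a) For every real $u$, $\operatorname{sech}(\sigma(z_i-u))\in\mathcal C_{l+2}$.*

*(b) There is a continuous, exponentially decaying probability density $k>0$ on $\mathbb R^s$ such that $1/k(z-u)\in\mathcal C_{l+1}$ for all $u\in\mathbb R^s$, and*

$$\int\|v\|k(v)\,dv\le\frac{3s}{\sigma},\qquad \int_{\|v\|>R}\|v\|k(v)\,dv\le\frac{R}{100s}\quad\text{for }R\ge\frac{12s}{\sigma}.$$

The third lemma shows that a wave involving all the variables needs few layers, provided a large constant is added to it.

**Lemma 3.** *For $\zeta\in\mathbb R^s$ and $\varphi\in\mathbb R$,*

$$\cos(\zeta\cdot z+\varphi)+2(4e)^s\exp\Big(\frac{\pi\|\zeta\|_1}{2\sigma}\Big)\in\mathcal C_{l+3}.$$

**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. Let $g:\mathbb R^s\to\mathbb R$ be 1-Lipschitz, let $1\le\mu\le s$, and let $R\ge\mu/\sigma$. Then there are functions $T_u(z)$, depending continuously on $u\in\mathbb R^s$, such that $|T_u|\le R$ everywhere,*

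$$|g(z)-g(u)-T_u(z)|\le 2R/\mu\quad\text{when }\|z-u\|\le R,$$

*and $T_u+R(C_1\mu)^{s/2}\in\mathcal C_{l+3}$.*

### 3.2 Construction of the Approximating Networks

**Theorem 1.** *(a) For all $s$, $L(s,\epsilon,K)\le\log(s/\epsilon)+9$.*

*(b) If $m\le s$, then $L(s,\epsilon,K)\le\log\big(s/(\epsilon m)\big)+C$.*

*(c) If $\epsilon\ge32/s$ and $K\ge(C/\epsilon)^{s/4}$, then $L(s,\epsilon,K)\le\log(1/\epsilon)+9$.*

**Proof:** Let $f\in\mathrm{Lip}_s$. As a function of $z$ it is 2-Lipschitz. Extend it to $\mathbb R^s$ by projection onto $[0,\ln2]^s$, and put

$$A^*=K-2+f\in[1,K-1],\qquad g=\frac{A^*}{1+A^*}\ge\frac12 .$$

Then $g$ is $\eta$-Lipschitz with $\eta=8/K^2$. We claim that it suffices to find $G\in\mathcal C_L$ with

$$|G-g|\le\eta\epsilon/16 \tag{6}$$

on the cube. Indeed, $\eta\epsilon/16<\epsilon/(1+K)^2$, and $A\mapsto A/(1+A)$ has derivative at least $(1+K)^{-2}$ on $[0,K]$. Hence $G<1$, and Lemma 1(b) gives a network with $|A_+-A^*|\le\epsilon$, so that $A_+\le K$. For the CGNN take $c=2-K$. For the BGNN add an isolated negative output neuron with $A_-=K-2$.

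(a) Take the least $l$ with $2^l\ge48s/\epsilon$, and let $G(z)=\int g(u)k(z-u)\,du$. By Lemma 2 and (5), $G\in\mathcal C_{l+2}$ and $|G-g|\le3\eta s/2^l$. This gives (6).

(b) If $m<2C_1$, use (a). Otherwise set $\mu=m/(2C_1)$ and $R=\epsilon\mu/48$, and take the least $l$ with $2^l\ge12s/R$. Apply Lemma 4 to $g/\eta$. Since $\mu\le s\le3\cdot2^{s/2}$,

$$\eta R(C_1\mu)^{s/2}=\frac{\mu}{6}\,2^{-s/2}\le\frac12\le g(u).$$

Therefore $g(u)+\eta T_u\in\mathcal C_{l+3}$ for every $u$, and

$$G(z)=\int\big[g(u)+\eta T_u(z)\big]\,k(z-u)\,du\in\mathcal C_{l+4}.$$

The bracket differs from $g(z)$ by at most $2\eta R/\mu$ when $\|z-u\|\le R$, and by at most $2\eta\|z-u\|$ otherwise. By Lemma 2,

$$|G-g|\le\eta\Big(\frac{2R}{\mu}+\frac{R}{50s}\Big)\le\frac{3\eta R}{\mu}=\frac{\eta\epsilon}{16}.$$

Finally, $l+4\le\log(s/(\epsilon m))+C$.

(c) Apply Lemma 4 to $g/\eta$ with $u=0$, $R=1$, $\mu=32/\epsilon$ and $l=\lceil\log\mu\rceil$. For $C$ large enough, the hypothesis on $K$ gives $\eta(C_1\mu)^{s/2}\le1/2$. Thus $G=g(0)+\eta T_0\in\mathcal C_{l+3}$. It satisfies (6), because $\|z\|\le1$ on the cube. **Q.E.D.**

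### 3.3 A Lower Bound for Networks of Any Width

Given points $x^1,\dots,x^N$ and independent uniform signs $\xi_j$, the Rademacher average of a class $\mathcal F$ is

$$\rho(\mathcal F)=E\sup_{f\in\mathcal F}\frac1N\sum_j\xi_jf(x^j).$$

It is unchanged by negation, by adding a fixed function, and by passing to the closed convex hull. It is additive over sums of classes. We also use the contraction inequality [19, Lemma 26.9]: if $\psi$ is $a$-Lipschitz on an interval containing all the values $f(x^j)$, then $\rho(\psi\circ\mathcal F)\le a\rho(\mathcal F)$.

Let $\mathcal P_l^1=\{g\in\mathcal P_l:g(1,\dots,1)=1\}$. Normalizing each numerator and denominator at $(1,\dots,1)$ shows that

$$\text{every element of }\mathcal P_l^1\text{ is a convex combination of quotients }g/h,\quad g,h\in\mathcal P_{l-1}^1. \tag{7}$$

This is why the next estimate involves neither the width nor the weights.

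**Lemma 5.** *On $[e^{-R},1]^s$, every $g\in\mathcal P_l^1$ satisfies $|\ln g|\le2^lR$. For any $N$ points of this box,*

$$\rho(\mathcal P_l^1)\le\exp(4\cdot2^lR)\sqrt{s/N}.$$

**Proof:** An element of $\mathcal P_0^1$ is a convex combination of $1,x_1,\dots,x_s$. The first assertion follows by induction from (7).

Write $\rho_l=\rho(\mathcal P_l^1)$. Subtract the constant 1, use $|x_i-1|\le R$, and bound the maximum over $i$ by the Euclidean norm. This gives $\rho_0\le R\sqrt{s/N}$.

Now write $g/h=\exp(\ln g-\ln h)$ in (7). On the relevant intervals, $\ln$ has Lipschitz constant $\exp(2^{l-1}R)$ and $\exp$ has Lipschitz constant $\exp(2^lR)$. Hence

$$\rho_l\le2\exp(3\cdot2^{l-1}R)\,\rho_{l-1}.$$

It follows that $\rho_l\le2^lR\exp(3\cdot2^lR)\sqrt{s/N}$, and $2^lR\le\exp(2^lR)$ completes the proof. **Q.E.D.**

**Theorem 2.** *If $\epsilon m\le10^{-4}$, then $L(s,\epsilon,K)\ge\log\big(s/(\epsilon m)\big)-17$.*

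**Proof:** Let $L=L(s,\epsilon,K)$ and $n=\lceil e^7m\rceil\le1100m$. Consider the $N=n^s$ points whose coordinates lie in $\{1-4\epsilon j:0\le j<n\}$. Since $4\epsilon n\le1/2$, they belong to $[e^{-R},1]^s$ with $R=8\epsilon n$.

Let $\mathcal Y$ be the class of outputs with $|y|\le2$ of networks having at most $L$ hidden layers and potential at most $K$. For any signs $\xi_j$, the values $2\epsilon\xi_j$ are 1-Lipschitz on the grid, and so extend to a function in $\mathrm{Lip}_s$. An approximating network has $\xi_jy(x^j)\ge\epsilon$ for all $j$. Thus $\rho(\mathcal Y)\ge\epsilon$.

By Lemma 1(a), $q_\pm$ lie in the closure of $\{ag:0\le a\le1,\ g\in\mathcal P_{L+1}^1\}$. Write $ag=a(g-1)+a$, and note that $1\in\mathcal P_{L+1}^1$. The Rademacher average of this class is then at most $\rho(\mathcal P_{L+1}^1)+N^{-1/2}$.

The map $q\mapsto q/(1-q)$ is $(1+K)^2$-Lipschitz where its value is in $[0,K]$. Also $|c|\le K+2$ in (3). Lemma 5 now gives

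$$\epsilon\le\frac{K+2}{\sqrt N}+4(1+K)^2\exp(8\cdot2^LR)\sqrt{\frac sN}\le8K^2\sqrt s\;n^{-s/2}\exp(64\cdot2^L\epsilon n).$$

We have $K^2/\epsilon=m^{s/2}$, $(n/m)^{s/2}\ge e^{7s/2}$ and $8\sqrt s\le e^{5s/2}$. Hence $64\cdot2^L\epsilon n\ge s$. The result follows because $64\cdot1100<2^{17}$. **Q.E.D.**

### 3.4 The Number of Layers

We can now state our main result.

**Theorem 3.** *(a) If $4\le K\le2^s$ and $2^{-s}\le\epsilon\le10^{-6}$, then*

$$\log(s/\epsilon)-23\le L(s,\epsilon,K)\le\log(s/\epsilon)+9.$$

*(b) If $m\le\min\{s,10^{-4}/\epsilon\}$, then, with an absolute implied constant,*

$$L(s,\epsilon,K)=\log\frac s\epsilon-\frac2s\log\frac{K^2}{\epsilon}+O(1).$$

*(c) Let $\epsilon\ge32/s$. If $K\le(40000\,\epsilon)^{-s/4}$, then $L(s,\epsilon,K)\ge\log s-4$. If $K\ge(C/\epsilon)^{s/4}$, then $L(s,\epsilon,K)\le\log(1/\epsilon)+9$.*

**Proof:** Combine Theorems 1 and 2. In (a) we have $m\le64$. In the first case of (c) we have $\epsilon^{-2/s}\le4$, and hence $\epsilon m\le10^{-4}$. **Q.E.D.**

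## 4 Approximation of a Given Function of $s$ Variables

Theorem 3 concerns the hardest functions. We now ask how many layers a given function needs.

A *min-max formula* is a finite tree whose internal nodes take the minimum or maximum of their children, and whose leaves are functions $ax_i+b$. Its *depth* is the height of the tree, its *size* is the number of leaves, and its *slope* is the largest $|a|$. The negative of a formula is a formula with the same parameters.

A *$(d,S,H)$-average* is a function $E\,M(x)$, where $M$ is a random formula with values in $[-1,1]$ on $[0,1]^s$, depth at most $d$, size at most $S$ and slope at most $H$.

### 4.1 From Formulas to Networks

**Theorem 4.** *If $f$ is a $(d,S,H)$-average with $H\ge1$, then*

$$L(f,\epsilon,4)\le d+\log\frac{H\ln(12S)}{\epsilon}+9.$$

**Proof:** Put $\tau=2\ln(12S)/\epsilon$, $l=\lceil\log(4\tau H)\rceil$ and $\sigma=2^l$. We claim that every formula $M$ of depth $j$, size $S'$ and slope at most $H$ has an associated $F>0$ with

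$$F,\ 1/F\in\mathcal C_{l+3+j},\qquad|\ln F-\tau M|\le\ln(3S'). \tag{8}$$

For a leaf, write $\tau M=\phi(z_i)$, and extend $\phi$ by constants outside $[0,\ln2]$. It is $(\sigma/2)$-Lipschitz. By Lemma 2,

$$F=\frac\sigma\pi\int e^{\phi(u)}\operatorname{sech}(\sigma(z_i-u))\,du\in\mathcal C_{l+2}.$$

Under the probability density $\pi^{-1}\operatorname{sech}v$, the mean of $e^{|v|/2}$ is at most $8/\pi<3$. By Jensen's inequality, the mean of $e^{-|v|/2}$ is at least $1/3$. This proves (8) for leaves.

At a maximum node take $F=\sum F_a$, and at a minimum node take $1/F=\sum1/F_a$, with sums over the children. Then (8) follows from (5) and the additivity of size.

For the whole formula, put

$$G=\int_{-1}^1\frac{F}{F+e^{\tau t}}\,dt\in\mathcal C_{l+d+4},\qquad0\le G\le2.$$

Replacing the integrand by the indicator of $t<\tau^{-1}\ln F$ changes the integral by at most $(2\ln2)/\tau$. By (8),

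$$|G-(1+M)|\le\ln(12S)/\tau=\epsilon/2.$$

By convexity, $1+f$ is also at distance at most $\epsilon/2$ from $\{G\in\mathcal C_{l+d+4}:G\le2\}$. Choose such a $G$ within $3\epsilon/4$ of $1+f$, and apply Lemma 1(b) to $G/(1+G)\in\mathcal C_{l+d+5}$. We obtain $|A_+-1-f|\le\epsilon$. The constant 1 is removed by clamping or by a negative output neuron. **Q.E.D.**

### 4.2 From Networks to Formulas

For the converse we work on $Q=[1/2,1]^s$. The idea is that division, up to a known scale factor, can be simulated by one random event: an excitatory trial succeeds, and a random number of inhibitory trials all fail.

**Lemma 6.** *Let $q\in\mathcal C_l$ with $q\le1$, and let $0<\gamma\le1$. Put*

$$\delta=\gamma2^{-l-3},\qquad b=\lceil2\ln(1/\delta)\rceil,\qquad n=b^l2^{2^l}.$$

*There is a random formula $M$ of depth at most $l$, slope at most 1 and size at most $b^{l^2}4^{2^l}$ such that*

$$\big|\,n\Pr[M(x)>t]-q(x)\big|\le\gamma\qquad\text{for all }x\in Q,\ |t|\le\delta.$$

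**Proof:** Let $n_j=b^j2^{2^j}$ and $\delta_j=(5\cdot2^j-2)\delta$, so that $\delta_j\le5/8<\ln2$ for $j\le l$. For each $g\in\mathcal P_j^1$ we construct a random formula $M$, of depth at most $j$ and size at most $n_1\cdots n_j$, with

$$\Big|\ln\frac{n_j\Pr[M(x)>t]}{g(x)}\Big|\le\delta_j\qquad(x\in Q,\ |t|\le\delta). \tag{9}$$

Every leaf will contain a uniform random shift, so $M(x)$ will have no atoms. Property (9) passes to convex combinations, by choosing one of the formulas at random.

For $j=0$, use $x_i-U$ for $g=x_i$ and $1-U$ for $g=1$, where $U$ is uniform on $[0,2]$. Then $n_0\Pr[M>t]=g-t$, and (9) holds because $g\ge1/2$.

For $j\ge1$ it suffices, by (7), to treat $g/h$ with $g,h\in\mathcal P_{j-1}^1$. Choose independently:

- a formula $M_0$ for $g$;
- formulas $M_1,M_2,\dots$ for $h$;
- an integer $\kappa$, uniform on $\{0,\dots,n_j-1\}$.

Set $M=\min(M_0,-M_1,\dots,-M_\kappa)$. With $\alpha=\Pr[M_0(x)>t]$ and $\beta=\Pr[M_1(x)>-t]$, we have

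$$n_j\Pr[M(x)>t]=\alpha\sum_{i=0}^{n_j-1}(1-\beta)^i=\frac\alpha\beta\big[1-(1-\beta)^{n_j}\big].$$

Lemma 5 with $R=\ln2$ gives $h\ge2^{-2^{j-1}}$ on $Q$. Also $\beta\ge h/(2n_{j-1})$ by (9). Hence $n_j\beta\ge b/2$ and $(1-\beta)^{n_j}\le\delta$. The logarithmic error is thus at most $2\delta_{j-1}+2\delta=\delta_j$, which completes the induction.

Finally, $q$ is a uniform limit of functions $ag$ with $0\le a\le1$ and $g\in\mathcal P_l^1$. Use the formula for $g$ with probability $a$, and the constant $-1$ otherwise. Since $e^{\delta_l}-1\le\frac32\delta_l<\gamma$, a sufficiently close $ag$ gives the stated error. The size is at most $n_1\cdots n_l\le b^{l^2}4^{2^l}$. **Q.E.D.**

Write $\operatorname{clip}(v)=\max\{-1,\min\{1,v\}\}$.

**Theorem 5.** *Let $y$ be the output of a network with $L$ hidden layers and potential at most $K$. On $Q$, the function $\operatorname{clip}(y)$ is within $\epsilon$ of an $(L+4,S,H)$-average, where*

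$$\log S\le C\big(2^L+K^4/\epsilon^2\big),\qquad H=320\cdot2^LK^2/\epsilon.$$

**Proof:** Apply Lemma 6 to $q_+$ and $q_-$, with $l=L+1$ and $\gamma=\epsilon/(20K^2)$. Let $M^\pm$ be the maximum of $n$ independent copies of the formula for $q_\pm$. The function $\Phi(v)=1-(1-v/n)^n$ is 1-Lipschitz on $[0,n]$, so

$$\big|\Pr[M^\pm(x)>t]-\Phi(q_\pm(x))\big|\le\gamma\qquad(x\in Q,\ |t|\le\delta). \tag{10}$$

Since $\Phi'\ge1/e$ on $[0,1]$, there is a non-decreasing $\Psi:[0,1]\to[0,K]$, with Lipschitz constant at most $e(1+K)^2\le5K^2$, such that $A_\pm=\Psi(\Phi(q_\pm))$.

Take $N=\lceil\gamma^{-2}\rceil$ independent copies $M_1^\pm,\dots,M_N^\pm$, and define

$$G(i,j)=\operatorname{clip}\big(c+\Psi(i/N)-\Psi(j/N)\big),$$

$$M^*=\max_{I,J\subseteq\{1,\dots,N\}}\ \min\Big\{G(|I|,N-|J|),\ \ M_a^+/\delta\ \ (a\in I),\ \ -M_a^-/\delta\ \ (a\in J)\Big\}.$$

Every term is at most 1, and the term $I=J=\emptyset$ is at least $-1$. So $M^*$ has values in $[-1,1]$.

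Let $N_\pm(t)$ count the indices $a$ with $M_a^\pm(x)>t$. Then

$$G\big(N_+(\delta),N_-(-\delta)\big)\le M^*(x)\le G\big(N_+(-\delta),N_-(\delta)\big).$$

For the left inequality, take $I=\{a:M_a^+>\delta\}$ and $J=\{a:M_a^-\le-\delta\}$. For the right one, any term exceeding $-1$ has $|I|\le N_+(-\delta)$ and $N-|J|\ge N_-(\delta)$, and $G$ is monotone in each argument.

By (10) and the variance of a binomial variable, $E|N_\pm(t)/N-\Phi(q_\pm)|\le2\gamma$ for $|t|\le\delta$. Therefore

$$|E\,M^*-\operatorname{clip}(y)|\le20K^2\gamma=\epsilon.$$

The formula $M^*$ has depth at most $l+3$, slope at most $1/\delta=H$, and size at most $4^N(1+2Nn\,b^{l^2}4^{2^l})$. Since $b\le C(l+\log(K/\epsilon))$, the bound on $\log S$ follows. **Q.E.D.**

The two directions combine as follows. For continuous $f:Q\to[-1,1]$, define $L_Q(f,\epsilon,K)$ as before, but with the error measured on $Q$. Let $d(f,\epsilon)$ be the least $d\ge1$ such that $f$ is within $\epsilon$ on $Q$ of a $(d,2^{2^d},2^d)$-average.

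**Theorem 6.** *For every $s$ and every continuous $f:Q\to[-1,1]$,*

$$L_Q(f,2\epsilon,K)\le3\,d(f,\epsilon)+\log(1/\epsilon)+10,$$

$$d(f,2\epsilon)\le L_Q(f,\epsilon,K)+C\log(K/\epsilon).$$

**Proof:** The first inequality follows from Theorem 4 and $\ln(12\cdot2^{2^d})\le2^{d+1}$. The second follows from Theorem 5, since clipping does not increase the distance to $f$. **Q.E.D.**

### 4.3 The Maximum, the Median and Parity

We use two published results.

- Ajtai, Komlós and Szemerédi [20] constructed sorting networks of depth $O(\log s)$. Hence the median is a min-max formula in $x_1,\dots,x_s$ with two children per node and depth $O(\log s)$.
- Tal [21], sharpening [22, 23], proved the following. Let $h:\{\pm1\}^s\to\{\pm1\}$ be computed from literals by an AND/OR circuit of depth at most $d$ with at most $S$ gates, where $d\ge1$ and $S\ge2$. Then its Fourier coefficients satisfy

$$\sum_{|T|\ge j}\hat h(T)^2\le2\cdot2^{-j/D}\quad\text{for all }j,\qquad D=(C\log S)^d. \tag{11}$$

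Besides the maximum and the median, we consider a continuous form of parity:

$$p(x)=\min_i|x_i-\tfrac34|\cdot\prod_i\operatorname{sgn}(x_i-\tfrac34).$$

**Theorem 7.** *Fix $0<\epsilon\le1/16$ and let $s\to\infty$.*

*(a) For fixed $K$, $L(\max,\epsilon,K)=\log\log s+O(1)$.*

*(b) For fixed $K$ and odd $s$, $L(\mathrm{median},\epsilon,K)=\Theta(\sqrt{\log s})$.*

*(c) Uniformly for $4\le K\le e^{\sqrt s}$, $L(p,\epsilon,K)=\Theta(\sqrt{\log s})$.*

**Proof:** *Upper bounds.* For (a), use Theorem 4 with $d=H=1$ and $S=s$.

The function $p$ is obtained by combining the $x_i-\frac34$ along a balanced binary tree, with the operation $\max\{\min(a,b),\min(-a,-b)\}$. Thus both $p$ and the median have binary formulas of slope 1 and depth $B=O(\log s)$.

Cut such a formula into blocks of $j=\lceil\sqrt B\rceil$ levels. Each block has at most $2^j$ arguments. By distributivity, it is a maximum of at most $2^{2^j}$ minima of these arguments. The resulting formula has depth at most $2j$ and $\log S\le j2^{j+1}$, so Theorem 4 gives $O(\sqrt{\log s})$ layers.

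*Lower bound in (a).* Theorem 5 gives an average $E\,M$ within $1/8$ of the maximum on $Q$, with $\log S=O(2^L)$. Starting from $(\frac12,\dots,\frac12)$, raising any one coordinate to 1 changes $E\,M$ by at least $1/4$. Each variable therefore occurs in $M$ with probability at least $1/8$. Hence $S\ge s/8$, and $L\ge\log\log s-O(1)$.

*Lower bound in (b).* We use average sensitivity, as in [24]. Let $x$ be uniform on $V=\{\frac12,1\}^s$, let $x^{(i)}$ be $x$ with coordinate $i$ switched, and put

$$I(h)=\sum_iE_x|h(x)-h(x^{(i)})|.$$

On $V$, the event $M>t$ is computed by an AND/OR formula with the same tree as $M$. Its indicator has $I=\sum_T|T|\hat h(T)^2$, where $h$ is its $\pm1$ version. Summing (11) over $j\ge1$ bounds this by $3D$. Since $M=-1+\int_{-1}^1\mathbf 1[M>t]\,dt$, we get $I(E\,M)\le6D$.

Now let $E\,M$ be the average supplied by Theorem 5. Switching a given coordinate changes the median with probability at least $1/(2\sqrt s)$, and $E\,M$ then changes by at least $1/4$. Consequently

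$$\sqrt s/8\le6(C\log S)^{L+4}=2^{O((L+1)^2)},$$

which proves (b).

*Lower bound in (c).* On $V$ we have $p=\chi/4$, where $\chi$ is the parity character. Thus $\chi y\ge1/8$. From (3),

$$y(1-q_+)(1-q_-)=c+(1-c)q_+-(1+c)q_-+c\,q_+q_-.$$

Here $1-q_\pm\ge1/(1+K)$, $|c|\le K+2$ and $E_x\chi=0$. So some $q\in\{q_+,q_-,q_+q_-\}$ satisfies

$$|E_x\,\chi q|\ge2\gamma,\qquad\gamma=\frac1{48(K+3)^3}.$$

All three functions belong to $\mathcal C_l$ with $l=L+3$. For the product, divide $q_+$ by $1/(q_-+a)$ and let $a\downarrow0$.

By Lemma 6, some formula $M$ of depth at most $l$ and size at most $S=b^{l^2}4^{2^l}$ has $|E_x\,\chi\mathbf 1[M>0]|\ge\gamma/n$. Then (11) with $j=s$ gives

$$s\le(C\log S)^l\,\log(2n^2/\gamma^2).$$

We may assume $L\le\sqrt{\log s}$. Since $\ln K\le\sqrt s$, both $b$ and the last logarithm are $O(\sqrt s)$, and $\log S=O(2^l+l^2\log s)$. Taking logarithms, we obtain $\log s=O\big(l(l+\log\log s)\big)$. Hence $l=\Omega(\sqrt{\log s})$. **Q.E.D.**

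## 5 Conclusions

Gelenbe, Mao and Li showed that one hidden layer per input variable is enough for the BGNN and the CGNN. We have shown that, for Lipschitz functions at a fixed small error and with output potentials between 4 and $2^s$, the exact requirement is one layer per doubling of the number of inputs, up to an additive constant. A number of layers independent of $s$ is possible only with exponentially large potentials.

The lower bounds hold for every width because positivity turns each sum in the network into a convex combination. The same fact ties the number of layers for an individual function to its min-max formulas, and gives the intermediate orders $\log\log s$ and $\sqrt{\log s}$.

Our constructions do not economize on neurons. We have not determined the number of layers when $m>s$, the constant in the threshold of Theorem 3(c), or the leading constant for the median.

## REFERENCES

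[1] E. Gelenbe, "Random neural networks with negative and positive signals and product form solution," *Neural Computation*, vol. 1, no. 4, 1989.

[2] E. Gelenbe, "Learning in the recurrent random neural network," *Neural Computation*, vol. 5, no. 1, pp. 154-164, 1993.

[3] E. Gelenbe, A. Stafylopatis, A. Likas, "Associative memory operation of the random network model," *Proc. Int. Conf. Artificial Neural Networks*, pp. 307-312, 1991.

[4] E. Gelenbe, Z.-H. Mao, Y.-D. Li, "Function approximation with spiked random networks," *IEEE Trans. Neural Networks*, vol. 10, no. 1, pp. 3-9, 1999.

[5] E. Gelenbe, Z.-H. Mao, Y.-D. Li, "Function approximation by random neural networks with a bounded number of layers," *Proc. 17th European Simulation Multiconference*, 2003.

[6] Y. Yin, "Deep learning with the random neural network and its applications," arXiv:1810.08653, 2018.

[7] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, pp. 143-195, 1999.

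[8] M. Telgarsky, "Benefits of depth in neural networks," *Proc. COLT*, 2016.

[9] I. Safran, "Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks," arXiv:2608.23877, 2026.

[10] N. Boullé, Y. Nakatsukasa, A. Townsend, "Rational neural networks," *Proc. NeurIPS*, 2020.

[11] M. Tang, A. Townsend, "Rational neural networks have expressivity advantages," arXiv:2602.12390, 2026.

[12] M. Grillo, C. Hertrich, G. Loho, "Depth-bounds for neural networks via the braid arrangement," arXiv:2502.09324, 2025.

[13] B. Zhang, D. Jiang, D. He, L. Wang, "Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective," *Proc. NeurIPS*, 2022.

[14] P. L. Bartlett, S. Mendelson, "Rademacher and Gaussian complexities: risk bounds and structural results," *J. Machine Learning Research*, vol. 3, pp. 463-482, 2002.

[15] N. Golowich, A. Rakhlin, O. Shamir, "Size-independent sample complexity of neural networks," *Proc. COLT*, 2018.

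[16] G. C. Calafiore, S. Gaubert, C. Possieri, "A universal approximation result for difference of log-sum-exp neural networks," arXiv:1905.08503, 2019.

[17] D. J. Newman, H. S. Shapiro, "Jackson's theorem in higher dimensions," in *On Approximation Theory*, Birkhäuser, 1964.

[18] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, pp. 363-366, 1984.

[19] S. Shalev-Shwartz, S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

[20] M. Ajtai, J. Komlós, E. Szemerédi, "Sorting in $c\log n$ parallel steps," *Combinatorica*, vol. 3, pp. 1-19, 1983.

[21] A. Tal, "Tight bounds on the Fourier spectrum of AC$^0$," *Proc. 32nd Computational Complexity Conference*, 2017.

[22] N. Linial, Y. Mansour, N. Nisan, "Constant depth circuits, Fourier transform, and learnability," *J. ACM*, vol. 40, pp. 607-620, 1993.

[23] J. Håstad, "On the correlation of parity and small-depth circuits," *SIAM J. Computing*, vol. 43, pp. 1699-1708, 2014.

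[24] R. B. Boppana, "The average sensitivity of bounded-depth circuits," *Information Processing Letters*, vol. 63, pp. 257-261, 1997.

## Appendix: Proofs of Lemmas 1 to 4

**Proof of Lemma 1:** Part (a) follows by induction from (2) and (5), since every denominator is at least $r(i)>0$.

For (b), give the input neurons firing rate 2, and ignore (1) for the moment. We show by induction that each element of $\mathcal P_l$ is a uniform limit of non-negative affine combinations of the $q$'s in layers $0,\dots,l$ of a network. This is clear for $l=0$. Sums are obtained by placing networks in parallel on the same input neurons.

For a quotient $g/h$, take such combinations $\tilde g,\tilde h$ close to $g,h$, and add a neuron with:

- total excitatory arrival rate $a\tilde g$;
- total inhibitory arrival rate $\tilde h$;
- a small firing rate $r>0$.

Then $q/a=\tilde g/(r+\tilde h)$ is close to $g/h$, and $q<1$ if $a>0$ is small enough. This completes the induction.

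Given $g\in\mathcal C_L$ with $g<1$, choose such a combination $\tilde g<1$ close to it. Give the output neuron excitatory rate $\tilde g$, firing rate 1 and no inhibition.

It remains to enforce (1). For each neuron in layer $j\ge1$, multiply $\Lambda$, $\lambda$, $r$ and all incoming weights by $\theta^j$. This leaves (2) unchanged. A neuron in layer $j\ge0$ now has firing rate proportional to $\theta^j$ and outgoing weights $O(\theta^{j+1})$. Hence (1) holds for small $\theta>0$. **Q.E.D.**

**Proof of Lemma 2:** We have $e^{\pm z_i}=(1+x_i)^{\pm1}\in\mathcal P_1$. Since $e^{2v}=e^v/e^{-v}$, induction gives $e^{\pm\sigma z_i}\in\mathcal P_{l+1}$. Thus $\cosh(\sigma(z_i-u))\in\mathcal P_{l+1}$, and (a) follows from (5).

For (b), let $k(v)$ be proportional to $1/\sum_i\cosh(\sigma v_i)$, so that $1/k(z-u)\in\mathcal C_{l+1}$. The sum lies between $\frac12e^{\sigma\|v\|}$ and $se^{\sigma\|v\|}$. Hence $k\le2s\,k_0$, where $k_0$ is the density proportional to $e^{-\sigma\|v\|}$. Under $k_0$, the variable $\sigma\|v\|$ has the Gamma distribution of shape $s$ and scale 1. Therefore

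$$\int e^{\sigma\|v\|/2}k(v)\,dv\le2s\,2^s\le4^s.$$

Jensen's inequality gives $\int\|v\|k(v)\,dv\le(2s\ln4)/\sigma\le3s/\sigma$. Since $te^{-\sigma t/2}$ decreases for $t\ge2/\sigma$, the integral over $\|v\|>R$ is at most

$$Re^{-\sigma R/2}4^s\le R(4e^{-6})^s\le R/(100s).$$

**Q.E.D.**

**Proof of Lemma 3:** The density $(\sigma/\pi)\operatorname{sech}(\sigma v)$ has Fourier transform $\operatorname{sech}(\pi\zeta/(2\sigma))$. Put $a_i=\operatorname{sech}(\pi\zeta_i/(2\sigma))/(2s)$. For $\theta\in[0,2\pi]^s$, let

$$D_\theta=1-\sum_ia_i\cos(\zeta_iz_i-\theta_i)=\frac12+\frac{\sigma}{2\pi s}\sum_i\int\big[1-\cos(\zeta_iu-\theta_i)\big]\operatorname{sech}(\sigma(z_i-u))\,du.$$

By Lemma 2, $D_\theta\in\mathcal C_{l+2}$, and $D_\theta\ge1/2$. Hence the average of $[1+\cos(\varphi+\sum_i\theta_i)]/D_\theta$ over $\theta$ belongs to $\mathcal C_{l+3}$.

Substitute $\theta_i=\zeta_iz_i+t_i$. The denominator is even in each $t_i$, so this average equals $b_0+b_1\cos(\zeta\cdot z+\varphi)$, where

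$$b_0=E\,\frac1{1-\sum_ia_i\cos t_i}\le2,\qquad b_1=E\,\frac{\prod_i\cos t_i}{1-\sum_ia_i\cos t_i},$$

and the $t_i$ are independent uniform angles.

Expand $b_1$ in a geometric series. All moments of $\cos t_i$ are non-negative, so we may keep only the term $s!\prod_ia_i\cos t_i$ of $(\sum_ia_i\cos t_i)^s$. Using $s!\ge(s/e)^s$ and $\operatorname{sech}v\ge e^{-|v|}$, we find

$$b_1\ge s!\prod_i\frac{a_i}2\ge(4e)^{-s}\exp\Big(-\frac{\pi\|\zeta\|_1}{2\sigma}\Big).$$

Divide by $b_1$ and add a non-negative constant. **Q.E.D.**

**Proof of Lemma 4:** We use normalized measure on the torus. Let $h_0$ be the $2\pi$-periodic function of unit $L^2$ norm which is proportional to $\cos(\pi\mu t/2)$ for $|t|\le1/\mu$ and vanishes on the rest of $[-\pi,\pi]$. Put $h(t)=\prod_ih_0(t_i)$.

The numbers $|\hat h(\nu)|^2$ form a product probability distribution on $\mathbb Z^s$. Each coordinate has second moment $\|h_0'\|_2^2=(\pi\mu/2)^2$. Thus $\|\nu\|_1$ has mean at most $2s\mu$ and variance at most $\frac52s\mu^2$.

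Let $\tilde h$ be the part of $h$ with frequencies $\|\nu\|_1\le6s\mu$. Chebyshev's inequality gives $\|h-\tilde h\|_2^2\le1/(6s)$. The kernel $W=|\tilde h|^2/\|\tilde h\|_2^2$ is therefore a probability density with mass at most $1/(5s)$ outside $[-1/\mu,1/\mu]^s$. Its frequencies satisfy $\|\nu\|_1\le12s\mu$, and their number is at most

$$e^s\Big(\sum_{j\in\mathbb Z}e^{-|j|/(12\mu)}\Big)^s\le e^s(1+24\mu)^s\le(68\mu)^s.$$

Choose a $2\pi$-periodic, 1-Lipschitz function $w$ with $|w|\le1$ and $w(t)=t$ on $[-1,1]$. Define

$$F(t)=\frac{g\big(u+R(w(t_1),\dots,w(t_s))\big)-g(u)}{R},\qquad T=F*W,\qquad T_u(z)=R\,T\Big(\frac{z-u}R\Big).$$

The function $F$ is 1-Lipschitz and bounded by 1. Hence $|T|\le1$ and

$$|T-F|\le\frac1\mu+\frac\pi{5s}\le\frac2\mu.$$

This proves the two estimates for $T_u$. Continuity in $u$ is clear from the definition.

Finally, $T(t)=\sum_\nu|\hat T(\nu)|\cos(\nu\cdot t+\varphi_\nu)$ for suitable phases. By the Cauchy-Schwarz inequality and Parseval's identity, $\sum_\nu|\hat T(\nu)|\le(68\mu)^{s/2}$. The frequencies $\zeta=\nu/R$ of $T_u$ satisfy $\|\zeta\|_1\le12s\sigma$. Applying Lemma 3 to each term gives

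$$T_u+2R(68\mu)^{s/2}(4e^{1+6\pi})^s\in\mathcal C_{l+3},$$

and the added constant is at most $R(C_1\mu)^{s/2}$ for an absolute $C_1$. **Q.E.D.**
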